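# A Sharp Preview Threshold for Exponential Position Tracking by Quadrotors with Nonnegative Thrust and Bounded Angular Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far ahead a quadrotor must know its reference in order to track every feasible trajectory, free fall included. The inputs are a nonnegative thrust and an angular velocity of norm at most $\bar\omega$. The references are all trajectories of the same model whose thrust is bounded by a constant below the limit of the vehicle and whose thrust direction turns at rate at most $\omega_0<\bar\omega$. We consider deterministic controllers that see the reference, including its thrust direction, $T$ seconds ahead. Such a controller can make the position and velocity errors exponentially stable, uniformly over the references, if and only if $\bar\omega T>\arccos(-\omega_0/\bar\omega)$. Above this threshold, an explicit hybrid controller gives exponential convergence from every initial state and tolerates small disturbances and measurement errors. Its overshoot constant is independent of the initial error if the thrust has no upper limit. Strictly below the threshold, even uniform Lyapunov stability is impossible. The threshold comes from a pursuit problem on the sphere.

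## 1 Introduction

### 1.1 Motivation and Problem Statement

In this paper, we ask when a single controller can exponentially track every feasible trajectory of a quadrotor. Following Casau et al. (2019), we model the vehicle by

$$\dot p=v,\qquad \dot v=xu+g,\qquad \dot R=RS(\omega),\qquad x:=Rr,\tag{1}$$

where $p,v\in\mathbb R^3$ are the position and velocity, $R\in\mathrm{SO}(3)$ is the attitude, $g$ is gravity, $r\in\mathbb S^2$ is the thrust axis in the body frame and $S(a)b=a\times b$. We restrict the inputs to

$$0\le u\le\bar u,\qquad |\omega|\le\bar\omega,\tag{2}$$

where $\bar\omega$ is finite and $\bar u$ may be infinite. A reference is feasible if it is a trajectory of (1) whose thrust $u_d$ lies in $[0,M]$ and whose thrust direction $x_d$ turns at rate at most $\omega_0$, for given $M<\bar u$ and $\omega_0<\bar\omega$. The reference thrust may vanish for any length of time, as it does on a ballistic arc or while a spacecraft with one thruster coasts.

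Most tracking controllers compute a desired force and turn $x$ towards it. Synergistic hybrid feedback makes this turn global and robust (Mayhew and Teel, 2013), and Casau et al. (2019) made it exponential. The desired direction is undefined, however, when the desired force is zero. This case is assumed not to occur by Lee et al. (2013), and Casau et al. (2015, 2019) and Naldi et al. (2017) exclude it by restricting the reference. The recent design of Martins et al. (2026) gives semi-global exponential tracking with bounded thrust and torque, again for references that stay away from free fall.

Less is known when the thrust may vanish. Lizárraga (2004) gave conditions under which no continuous feedback, even a time-varying one, asymptotically stabilizes all state trajectories of a system. A common response is to accept a nonzero ultimate error (c.f. Morin and Samson, 2003). Willebeek-LeMair and Woolsey (2026a,b) obtain such practical tracking through free fall, with no upper bound on thrust or angular acceleration. Their class of references includes some that the vehicle cannot fly, and for that reason they rule out exact tracking. These works leave open whether all *feasible* references can be tracked exponentially under (2).

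The difficulty is a conflict between two tasks. Suppose that the reference is in free fall and the vehicle drifts away from it. However slow the drift is, the vehicle must eventually point its thrust against it. If the reference resumes thrusting at that moment, the vehicle may need a substantial time to turn back, and the resulting error does not shrink with the initial one. Advance knowledge of the reference, called preview, resolves this conflict. We find exactly how much is needed.

### 1.2 Contributions

All results concern the model (1)–(2), deterministic controllers and the position and velocity errors. Estimates are uniform over the feasible references.

*A necessary and sufficient condition:* Theorem 1 shows that exponential tracking with preview $T$ is possible if and only if

$$T>T^\star:=\frac{1}{\bar\omega}\arccos\Big(-\frac{\omega_0}{\bar\omega}\Big).\tag{3}$$

Thus $T^\star$ is the duration of a quarter turn when $\omega_0=0$, and it tends to that of a half turn as $\omega_0\to\bar\omega$. It does not depend on $M$, $\bar u$ or $g$.

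*An obstruction for all controllers:* for $T<T^\star$, Theorem 2 shows that arbitrarily small initial errors, or arbitrarily small constant disturbances, cause position errors of a fixed size along suitable smooth references. No continuity is assumed of the controller, so switching and memory do not help.

*Robust exponential tracking through free fall:* for $T>T^\star$, Theorem 3 gives a hybrid controller that respects (2), converges exponentially from every initial state, and tolerates small disturbances and measurement errors. The overshoot constant depends on the size of the initial error only if $\bar u<\infty$. To our knowledge, this guarantee was not previously available even for references known entirely in advance.

*Preview of the position alone:* if the thrust direction of the reference is not supplied, Theorem 4 shows that the same guarantee is achievable for $T>\pi/\bar\omega$ and not for $T<\pi/\bar\omega$.

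Several tools are borrowed. The attitude loop is that of Casau et al. (2019), and the position loop is a sampled form of the nested saturations of Teel (1992). The fact that one-sided inputs must leave every half-space goes back to Brammer (1972). Our pursuit problem is related to the lady-in-the-lake game (Von Moll and Pachter, 2024; Mora et al., 2023), and the use of a Lipschitz map as a pursuit strategy is familiar from escape games (Abel et al., 2020).

Section 2 fixes notation. Section 3 treats the pursuit problem on $\mathbb S^n$, Section 4 applies it to the quadrotor, and Section 5 concludes. One auxiliary proof is deferred to the appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $a_+:=\max\{a,0\}$. The unit sphere of $\mathbb R^{n+1}$ is $\mathbb S^n$, with geodesic distance $\operatorname{dist}(x,y):=\arccos(x^\top y)$. For $x\in\mathbb S^n$, let $\Pi(x):=I-xx^\top$. If $n=2$, then $S(x)^2=-\Pi(x)$. A curve has *speed at most $a$* if it is locally absolutely continuous and its derivative has norm at most $a$ almost everywhere. Smooth means $C^\infty$.

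For $b\in(0,\infty]$, let $\operatorname{Sat}_b$ be the projection onto the closed ball of radius $b$ about the origin. It is $1$-Lipschitz, and it is the identity if $b=\infty$. When a construction involves a choice, such as one of several minimizers, we fix a rule for making it.

## 3 Escaping from a Hemisphere of $\mathbb S^n$

Let $n\ge2$ and $0\le\omega_0<\omega_1$. A point $\xi$ moves on $\mathbb S^n$ with speed at most $\omega_1$. It must stay within distance $\theta$ of a point $c$, which an opponent moves with speed at most $\omega_0$. The aim of $\xi$ is to enter the open hemisphere $\{x:w^\top x>0\}$ for a given $w\in\mathbb S^n$. In Section 4, $\xi$ is the thrust direction and $c$ is the farthest previewed direction of the reference.

### 3.1 A blocking strategy

**Lemma 1.** *Given $w\in\mathbb S^n$ and $\mu\in[0,1)$, let*

$$\Gamma_\mu(x):=-\mu\Pi(w)x-\sqrt{1-\mu^2|\Pi(w)x|^2}\;w.\tag{4}$$

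*Then $\Gamma_\mu:\mathbb S^n\to\mathbb S^n$ is smooth, $\Gamma_\mu(-w)=-w$, and its derivative has norm at most $\mu$ on each tangent space. If $\psi\in[0,\pi/2)$ and $w^\top x\ge\sin\psi$, then*

$$\operatorname{dist}(x,\Gamma_\mu(x))\ge\arccos(-\mu)+(1-\mu)\psi.\tag{5}$$

**Proof.** The first two claims are immediate. Let $z\perp x$ and $h:=w^\top x$. Since $(\Pi(w)x)^\top\Pi(w)z=-h\,w^\top z$,

$$|D\Gamma_\mu(x)z|^2=\mu^2|\Pi(w)z|^2+\frac{\mu^4h^2(w^\top z)^2}{1-\mu^2+\mu^2h^2}\le\mu^2|z|^2.$$

For (5), write $x=a\cos\varphi+w\sin\varphi$ with $a\perp w$ a unit vector and $\varphi\in[\psi,\pi/2]$. Then $-\Gamma_\mu(x)=a\cos\chi+w\sin\chi$ with $\chi:=\arccos(\mu\cos\varphi)\in[\varphi,\pi/2]$, so the distance in (5) is $\pi-\chi+\varphi$. Moreover,

$$\frac{d\chi}{d\varphi}=\frac{\mu\sin\varphi}{\sqrt{1-\mu^2\cos^2\varphi}}\le\mu.$$

Hence $\chi\le\arccos\mu+\mu\varphi$, which gives (5). ∎

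The opponent can play $c=\Gamma_\mu(\xi)$ with $\mu=\omega_0/\omega_1$. By (5), this keeps $\xi$ out of the open hemisphere whenever $\theta\le\arccos(-\omega_0/\omega_1)$.

### 3.2 An orbiting strategy

Suppose now that $\arccos(-\omega_0/\omega_1)<\theta<\pi$. Then

$$\kappa:=-\cos\theta\in(0,1),\qquad\beta:=\kappa\omega_1-\omega_0>0.$$

Let $c$ have speed at most $\omega_0$, and let $\operatorname{dist}(\xi(0),c(0))\le\theta$. Choose $\varphi(0)\in[0,\theta]$ and vectors $\nu(0),\tau(0)$ such that $c(0),\nu(0),\tau(0)$ are orthonormal and the first equation below holds at $t=0$. The *orbit about $c$* is defined by

$$\xi=c\cos\varphi+\nu\sin\varphi,\qquad\dot\nu=-a_1c+\Omega\tau,\qquad\dot\tau=-a_2c-\Omega\nu,\tag{6}$$

where $a_1:=\nu^\top\dot c$ and $a_2:=\tau^\top\dot c$. While $\varphi<\theta$, set $\dot\varphi=\omega_1-\omega_0$ and $\Omega=0$. Once $\varphi=\theta$, set

$$\dot\varphi=0,\qquad\Omega=\frac{\varsigma+\kappa a_2}{\sin\theta},\qquad\varsigma:=\frac{|a_2|+\beta}{\kappa}.$$

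In each phase, (6) is a Carathéodory equation that is locally Lipschitz in $(\nu,\tau)$. Differentiating the inner products shows that $c,\nu,\tau$ stay orthonormal. The solution is therefore unique and global, and $\xi|_{[0,t]}$ depends only on $\xi(0)$ and $c|_{[0,t]}$.

**Lemma 2.** *The orbit has speed at most $\omega_1$ and satisfies $\operatorname{dist}(\xi,c)\le\theta$. Given $\sigma\in(0,1]$, let*

$$\ell:=\frac{\pi}{\omega_1-\omega_0}+\frac4{\sigma\beta},\qquad\sigma_1:=\frac{\sigma\beta}{4\omega_1}\le\sigma.$$

*If $w\in\mathbb S^n$ and $w^\top c\le-\sigma$ on $[0,\ell]$, then $w^\top\xi(t)\ge\sigma_1$ for some $t\in[0,\ell]$.*

**Proof.** We have $\operatorname{dist}(\xi,c)=\varphi\le\theta$. With $q:=\dot c-a_1\nu-a_2\tau$, differentiation gives the orthogonal decomposition

$$\dot\xi=(\dot\varphi+a_1)(\nu\cos\varphi-c\sin\varphi)+(a_2\cos\varphi+\Omega\sin\varphi)\tau+q\cos\varphi.$$

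In the first phase, $|\dot\xi|\le\dot\varphi+|\dot c|\le\omega_1$. In the second phase the coefficient of $\tau$ is $\varsigma$, so

$$|\dot\xi|\le\sqrt{a_1^2+a_2^2/\kappa^2+|q|^2}+\beta/\kappa\le(\omega_0+\beta)/\kappa=\omega_1.$$

In the second phase we also have $\nu=(\xi+\kappa c)/\sin\theta$. Substituting this into the equation for $\tau$ gives

$$-\sin^2\theta\;\dot\tau=(\varsigma+\kappa a_2)\,\xi+(a_2+|a_2|+\beta)\,c.\tag{7}$$

Since $|a_2|\le\varsigma\le\omega_1$, the coefficient of $\xi$ lies in $[0,2\omega_1]$. The coefficient of $c$ is at least $\beta$. The interval $J:=[\ell-4/(\sigma\beta),\ell]$ belongs to the second phase. Multiplying (7) by $w^\top$, integrating over $J$ and using $|\tau|=1$, we obtain

$$\int_J(\varsigma+\kappa a_2)\,w^\top\xi\,dt\ge\sigma\beta|J|-2=2.$$

Therefore $\max_Jw^\top\xi\ge1/(\omega_1|J|)=\sigma_1$. ∎

## 4 Application to Quadrotor Tracking with Preview

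Fix $0<M<\bar u\le\infty$ and $0\le\omega_0<\bar\omega<\infty$. A reference is *feasible* if it satisfies the following assumption.

**Assumption 1.** The reference $(p_d,x_d,u_d)$ is defined on $[0,\infty)$. The curve $x_d$ lies in $\mathbb S^2$ and has speed at most $\omega_0$, the thrust $u_d$ is measurable with values in $[0,M]$, and $p_d$ is a $C^1$ curve with Lipschitz derivative such that $\ddot p_d=x_du_d+g$ almost everywhere.

The perturbed vehicle is

$$\dot p=v,\qquad\dot v=xu+g+d_1,\qquad\dot R=RS(\omega+d_2),\tag{8}$$

with measurements $(p,v)+d_3$ and $R_m:=RN$. Here $d_1,d_2,d_3$ are measurable and $N:[0,\infty)\to\mathrm{SO}(3)$ is continuous. We write

$$\|d\|:=\sup_{t\ge0}\max\{|d_1|,|d_2|,|d_3|,|N-I|\}.$$

The errors are $\tilde p:=p-p_d$, $\tilde v:=v-\dot p_d$ and $e:=(\tilde p,\tilde v)$. The initial mismatch is $E_0:=|e(0)|+|x(0)-x_d(0)|$.

**Definition 1.** A *controller with preview $T\ge0$* assigns locally integrable inputs satisfying (2) to each initial state, perturbation and feasible reference. For a fixed initial state and perturbation, two references that agree on $[0,t+T]$ must yield inputs that agree almost everywhere on $[0,t]$. It is a *feedback controller* if it accesses the state and the perturbation only through past and present measurements. □

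This is a nonanticipative strategy in the sense of Elliott and Kalton (1972), with the time shifted by $T$. It includes dynamic, hybrid and optimization-based controllers, once their internal initial state and a nonanticipative choice among their solutions are fixed.

**Definition 2.** A controller achieves *local exponential tracking* if there exist $k,\lambda,\rho>0$ such that $|e(t)|\le k\exp(-\lambda t)E_0$ for all $t\geq0$ and all feasible references, whenever $E_0\le\rho$ and $\|d\|=0$.

It achieves *robust exponential tracking from every state* if there exist $\lambda,d^\star>0$ and a nondecreasing function $k$, constant if $\bar u=\infty$, such that

$$|e(t)|\le k(|e(0)|)\big(\exp(-\lambda t)E_0+\|d\|\big)\qquad\forall t\ge0\tag{9}$$

for all feasible references, all initial states and all perturbations with $\|d\|\le d^\star$. □

If $\bar u<\infty$, the acceleration is bounded, so $k$ cannot be constant. Stability of $x-x_d$ cannot be required either. Indeed, if $u_d\equiv0$, $x_d$ is constant and $\tilde v(0)$ is a small positive multiple of $x_d$, then $\tilde p$ is unbounded unless $x^\top x_d<0$ at some time.

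Our main result is the following.

**Theorem 1.** *Let $T^\star$ be given by (3). For each $T\ge0$, the following are equivalent:*

1. *$T>T^\star$;*
2. *some controller with preview $T$ achieves local exponential tracking;*
3. *some feedback controller with preview $T$ achieves robust exponential tracking from every state.*

Clearly 3 implies 2. Theorem 2 shows that 2 implies 1, and Theorem 3 shows that 1 implies 3.

### 4.1 Necessity of the preview

For $s\in(0,\pi/2]$, define

$$h:=\frac s{4\bar\omega},\qquad\Phi(s):=\frac{Ms^2\sin(s/2)}{2048\,\bar\omega^2}.$$

In this subsection the only perturbation is a constant $d_1$, possibly zero.

**Lemma 3.** *Let $|d_1|\le\frac M2\sin(s/2)$. If $\operatorname{dist}(x(t'),x_d(t'))\ge s$ and $u_d=M$ on $J:=[t'+h/4,t'+3h/4]$, then $\max_J|\tilde p|\ge\Phi(s)$ for all inputs satisfying (2).*

**Proof.** Let $D:=\operatorname{dist}(x(t'),x_d(t'))$. Extend a minimal geodesic from $x(t')$ through $x_d(t')$ to length $\max\{D,\pi/2+s/4\}\le\pi$, and call its endpoint $a$. Then

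$$\operatorname{dist}(a,x(t'))\ge\pi/2+s/4,\qquad\operatorname{dist}(a,x_d(t'))\le\pi/2-3s/4.$$

On $[t',t'+h]$, each of $x$ and $x_d$ moves by at most $s/4$. Hence $a^\top x\le0$ and $a^\top x_d\ge\sin(s/2)$ there. As $u\ge0$, it follows that $a^\top\ddot{\tilde p}\le-\frac M2\sin(s/2)$ on $J$. The second difference of $a^\top\tilde p$ with step $h/4$ gives $4\max_J|\tilde p|\ge\frac M2\sin(s/2)(h/4)^2$. ∎

The next reference plays the blocking strategy and applies full thrust whenever the vehicle has turned too far.

**Lemma 4.** *Let $T\le T^\star$, $w\in\mathbb S^2$, $\psi\in[0,\pi/2)$ and $m\in[0,M]$. Let $s\in(0,\pi/2]$ satisfy*

$$s<\bar\omega(T^\star-T)+(1-\omega_0/\bar\omega)\psi,\tag{10}$$

*and let $|d_1|\le\frac M2\sin(s/2)$. Fix a controller with preview $T$, an initial state and the values $p_d(0),\dot p_d(0)$. There is a smooth feasible reference with $u_d\ge m$, and with $x_d(0)=-w$ if $x(0)=-w$, such that:*

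1. *if $\sup_t|\tilde p(t)|<\Phi(s)$, then $u_d(t)=m$ and $w^\top x(t)<\sin\psi$ for all $t\ge0$;*
2. *if $\limsup_{t\to\infty}|\tilde p(t)|<\Phi(s)$, then the same holds for all sufficiently large $t$.*

**Proof.** By (10), there is $\delta\in(0,1/\bar\omega)$ such that $\mu:=(\omega_0/\bar\omega)\cos(\bar\omega\delta)$ satisfies

$$\arccos(-\mu)+(1-\mu)\psi-\bar\omega T-2\bar\omega\delta\ge s.\tag{11}$$

Put $T':=T+\delta$. We first associate a reference with any curve $x$ of speed at most $\bar\omega$ that starts at the given $x(0)$.

Extend $x$ by $x(0)$ to negative times. Convolve it with a smooth probability density supported in $(0,\delta)$, and normalize the result to obtain $\bar x(t)\in\mathbb S^2$. Before normalization, the convolution has norm at most $1$, speed at most $\bar\omega$, and inner product at least $\cos(\bar\omega\delta)$ with $x(t)$. Thus $\bar x$ is smooth, has speed at most $\bar\omega/\cos(\bar\omega\delta)$, and satisfies $\operatorname{dist}(\bar x,x)\le\bar\omega\delta$.

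Let $t_1$ be the first $t\ge0$ with $w^\top x(t)\ge\sin\psi$, and let $t_{i+1}$ be the first such $t\ge t_i+h$. This sequence may be finite or empty. Fix a smooth $\Theta:\mathbb R\to[0,1]$ supported in $(0,h)$ and equal to $1$ on $[h/4,3h/4]$. Set

$$x_d(t):=\Gamma_\mu(\bar x(t-T')),\qquad u_d(t):=m+(M-m)\sum_i\Theta(t-t_i-T'),$$

and obtain $p_d$ by integration. By Lemma 1, this reference is smooth and feasible, and $x_d(0)=\Gamma_\mu(x(0))$. Its restriction to $[0,t+T']$ depends only on $x|_{[0,t]}$.

We now close the loop. Let $x^0\equiv x(0)$, and let $x^{j+1}$ be the thrust direction that the controller produces for the reference associated with $x^j$. By Definition 1 and induction, $x^{j+1}=x^j$ on $[0,j\delta]$. The curves $x^j$ therefore have a limit $x$, and $x$ is the response to its own associated reference.

For this reference, (5) and the triangle inequality give

$$\operatorname{dist}\big(x(t_i+T'),x_d(t_i+T')\big)\ge\arccos(-\mu)+(1-\mu)\psi-\bar\omega T'-\bar\omega\delta,$$

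which is at least $s$ by (11). By Lemma 3, each $t_i$ is followed by a time at which $|\tilde p|\ge\Phi(s)$. The sequence $(t_i)$ is thus empty in case 1 and finite in case 2. ∎

**Theorem 2.** *Consider any controller with preview $T$.*

1. *If $T\le T^\star$, it does not achieve local exponential tracking.*
2. *Let $T<T^\star$ and $s:=\bar\omega(T^\star-T)/2$. For each $\epsilon>0$, there are an initial state and a smooth feasible reference with $E_0=\epsilon$ such that $\sup_t|\tilde p(t)|\ge\Phi(s)$ without perturbations.*
3. *With $T$ and $s$ as in item 2, let $d_1$ be constant and $0\le m<|d_1|\le\frac M2\sin(s/2)$. For each initial state, there is a smooth feasible reference with $e(0)=0$ and $u_d\ge m$ such that $\limsup_{t\to\infty}|\tilde p(t)|\ge\Phi(s)$.*

**Proof.** For items 1 and 2, fix $w\in\mathbb S^2$ and take $x(0)=-w$, $\tilde p(0)=0$, $\tilde v(0)=-\epsilon w$, $m=0$ and $d_1=0$. The reference of Lemma 4 then has $E_0=\epsilon$.

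Suppose that local exponential tracking holds with constants $k,\lambda,\rho$. Choose $\psi\in(0,\pi/2)$ with $4k\sin\psi<1-\exp(-\lambda/\bar\omega)$, and let $s:=(1-\omega_0/\bar\omega)\psi/2$. Choose $\epsilon\in(0,\rho]$ with $k\epsilon<\Phi(s)$. Lemma 4 gives $u_d\equiv0$ and $w^\top x<\sin\psi$, so $\dot{\tilde v}=xu$.

On $[t,t+1/\bar\omega]$, the inner product of $x$ with $x(t)$ is at least $\cos1>1/2$. Since $u\geq0$,

$$\int_t^{t+1/\bar\omega}u\le2\,|\tilde v(t+1/\bar\omega)-\tilde v(t)|\le4k\epsilon\exp(-\lambda t).$$

Summing over consecutive intervals and using $\tilde v\to0$, we obtain

$$\epsilon=\int_0^\infty u\,w^\top x\,dt\le\frac{4k\epsilon\sin\psi}{1-\exp(-\lambda/\bar\omega)}<\epsilon.$$

This contradiction proves item 1.

For item 2, apply Lemma 4 with $\psi=0$. If $\sup|\tilde p|<\Phi(s)$, then $w^\top\tilde v\le-\epsilon$ for all time. This makes $\tilde p$ unbounded, a contradiction.

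For item 3, apply Lemma 4 with $\psi=0$ and $w=-d_1/|d_1|$. If $\limsup|\tilde p|<\Phi(s)$, then $w^\top\dot{\tilde v}\le m-|d_1|<0$ for all large $t$, and again $\tilde p$ is unbounded. ∎

Item 3 shows that the obstruction is not confined to exact free fall. A small positive lower bound $m$ on the reference thrust gives no protection against disturbances slightly larger than $m$.

### 4.2 Construction of a correction maneuver

Let $T>T^\star$. Since a controller may ignore part of its preview, we assume that $\bar\omega T<\pi$. Choose $\omega_1\in(\omega_0,\bar\omega)$ so close to $\bar\omega$ that $\theta:=\omega_1T>\arccos(-\omega_0/\omega_1)$. Then choose $\sigma\in(0,1/4]$ so small that

$$\omega_2:=\frac{\omega_1+4\sigma/T}{1-2\sigma}<\bar\omega,\qquad\bar\epsilon:=\frac{\bar u-(1+2\sigma)M}{3}>0.\tag{12}$$

Take $\ell$ and $\sigma_1$ from Lemma 2, and let $L:=\ell+3T$.

The controller works in cycles of length $L$. In this subsection, time is measured from the start of a cycle. Given a direction $w\in\mathbb S^2$ and a finite size $\epsilon\in[0,\bar\epsilon]$, we plan a thrust direction $\hat x$ and a thrust $u$ on $[0,L]$ as follows.

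**(C1) Cut the thrust.** Let $t_c$ be the smallest $t\in[T,L-T]$ at which one of the following holds:

$$\text{(E1)}\ \int_T^tu_d\ge\epsilon T,\qquad\text{(E2)}\ w^\top x_d(t)\ge-\sigma,\qquad\text{(E3)}\ t=L-T.$$

Let $u_b:=0$ on the *cut* $(T,t_c)$, and $u_b:=u_d$ elsewhere.

**(C2) Orbit and return.** If $t_c\le2T$, let $x_b:=x_d$. Otherwise, let $x_b:=x_d$ outside the cut. On $[T,t_c-T]$, let $x_b$ be the orbit about $c(t):=x_d(t+T)$ that starts from $x_d(T)$ at time $T$. On $[t_c-T,t_c]$, let it follow the minimal geodesic to $x_d(t_c)$ at constant speed.

**(C3) Tilt towards $w$.** Let $\Lambda(t):=2\sigma(1-2|t-t_c|/T)_+$ and

$$\alpha(t):=\frac{\epsilon T\,\Lambda(t)}{\max\{\epsilon T,\int_0^Lu_b\Lambda\}},$$

with $\alpha:=0$ if $\epsilon=0$.

**(C4) Assemble the plan.** Set

$$\zeta:=x_b+\alpha w,\qquad\hat x:=\zeta/|\zeta|,\qquad u:=|\zeta|\big(u_b+\epsilon(w^\top\zeta)_+\big).\tag{13}$$

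The orbit in (C2) is well defined because $\operatorname{dist}(x_d(T),x_d(2T))\le\omega_0T<\theta$. If $\epsilon=0$, the plan is simply $(x_d,u_d)$.

**Proposition 1.** *The plan on $[0,t]$ depends only on $w$, $\epsilon$ and the reference on $[0,t+T]$. The curve $\hat x$ has speed at most $\omega_2$ and equals $x_d$ at times $0$ and $L$. The thrust satisfies $0\le u\le(1+2\sigma)M+3\epsilon\le\bar u$. Moreover, $F:=\hat xu-x_du_d$ satisfies*

$$\int_0^Lw^\top F\ge c_1\epsilon,\qquad\int_0^L|F|\le c_2\epsilon,\tag{14}$$

*where $c_1:=\min\{\sigma T,\sigma_1^3/(3\bar\omega)\}$ and $c_2:=2T+3L$.*

**Proof.** The reference on $[0,t+T]$ determines whether $t_c\le t+T$ and, if so, the value of $t_c$. It therefore determines $x_b$ and $u_b$ on $[0,t]$. The function $\alpha$ is supported in $[t_c-T/2,t_c+T/2]\subset(0,L)$, and the whole of this interval is visible at its left endpoint. This proves the claims about dependence and endpoint values.

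By Lemma 2, the orbit has speed at most $\omega_1$, and the returning geodesic has length at most $\theta=\omega_1T$. Thus $x_b$ has speed at most $\omega_1$. Since $0\le\alpha\le2\sigma$ and $|\dot\alpha|\le4\sigma/T$,

$$1-2\sigma\le|\zeta|\le1+2\sigma,\qquad|\dot\zeta|\le\omega_1+4\sigma/T<\bar\omega.$$

The bounds on the speed of $\hat x$ and on $u$ follow from (12).

Because $u_bx_b=u_bx_d$, we have

$$F=-(u_d-u_b)x_d+u_b\alpha w+\epsilon(w^\top\zeta)_+\zeta.\tag{15}$$

The three terms have $L^1$ norms at most $\epsilon T$, $\epsilon T$ and $3\epsilon L$, which gives the second inequality in (14). Each term has a nonnegative inner product with $w$; for the first one, this holds because $w^\top x_d<-\sigma$ on the cut. It remains to show that one of the terms contributes at least $c_1\epsilon$.

- If (E1) holds at $t_c$, the first term contributes at least $\sigma\epsilon T$.
- If (E2) holds and $\int u_b\Lambda\ge\epsilon T$, the second term contributes $\epsilon T$.
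- If (E2) holds and $\int u_b\Lambda<\epsilon T$, then $\alpha=\Lambda$ and $w^\top\zeta(t_c)\ge-\sigma+2\sigma\ge\sigma_1$.
- If (E3) holds, the orbit runs for time $\ell$ with $w^\top c\le-\sigma$. Lemma 2 gives a time at which $w^\top\zeta\ge w^\top x_b\ge\sigma_1$.

In the last two cases, $w^\top\zeta\ge\sigma_1$ at some time in $[T,L-T]$. Since $|\dot\zeta|\le\bar\omega$ and $\sigma_1/\bar\omega<T$, the third term contributes at least

$$\epsilon\int_0^{\sigma_1/\bar\omega}(\sigma_1-\bar\omega t)^2dt=\frac{\epsilon\sigma_1^3}{3\bar\omega}.\qquad∎$$

### 4.3 Partial attitude tracking

The plans of successive cycles join into one curve $\hat x$ of speed at most $\omega_2$, with $\hat x(0)=x_d(0)$. We track it with the synergistic potential function of Casau et al. (2019, Section 3.1). Let $\mathcal Q:=\{y\in\mathbb S^2:r^\top y\le0\}$ and

$$V(z,y):=\frac{1-r^\top z}{2-r^\top z-y^\top z},\qquad\operatorname{gap}(z,y):=V(z,y)-\min_{\mathcal Q}V(z,\cdot).$$

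The function $V$ is smooth near $\mathbb S^2\times\mathcal Q$. That paper, with its parameters $(k,\gamma,\delta)=(1,0,1/4)$, proves that there exist $\underline\alpha,\overline\alpha,\lambda_1>0$ such that, on $\mathbb S^2\times\mathcal Q$,

$$\begin{aligned}&\underline\alpha|z-r|^2\le V(z,y)\le\overline\alpha|z-r|^2,\\&|\Pi(z)\nabla_zV(z,y)|^2\ge\lambda_1V(z,y)\quad\text{if }\operatorname{gap}(z,y)\le1/4.\end{aligned}\tag{16}$$

Choose $k_1>0$ with $k_1\max|\nabla_zV|\le\bar\omega-\omega_2$. With $z_m:=R_m^\top\hat x$, apply

$$\omega=S(z_m)\big(R_m^\top\dot{\hat x}+k_1\nabla_zV(z_m,y)\big).\tag{17}$$

The logic variable $y\in\mathcal Q$ is constant while $\operatorname{gap}(z_m,y)<1/4$. Otherwise it jumps to a minimizer of $V(z_m,\cdot)$. By the choice of $k_1$, we have $|\omega|\le\bar\omega$.

From now on, $C$ denotes positive constants that depend only on the design parameters and may change from line to line. The next lemma is proved in the appendix.

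**Lemma 5.** *There exist $\lambda_0>0$ and $d_0\in(0,1]$ with the following property. For each curve $\hat x$ of speed at most $\omega_2$, each $(R(0),y(0))$ and each perturbation with $\|d\|\le d_0$, the attitude loop has a solution for all $t\geq0$, with finitely many jumps on bounded intervals, and*

$$|x(t)-\hat x(t)|\le C\big(\exp(-\lambda_0t)|x(0)-\hat x(0)|+\|d\|\big).$$

### 4.4 Controller for the position subsystem

It remains to select $w$ and $\epsilon$ in each cycle. Let

$$\eta:=c_1/c_2^2,\qquad\gamma:=c_1\eta/14\le1/14,\qquad b:=\bar\epsilon/\eta\in(0,\infty],$$

and write $[z]:=\min\{|z|,b\}$. For $i=0,1,\dots$, define

$$P_i:=\tilde p(iL)/L,\qquad Y_i:=\tilde v(iL)+\gamma\operatorname{Sat}_b(P_i).$$

Let $\hat Y_i$ be the value of $Y_i$ computed from the measurements. On $[iL,(i+1)L]$, apply (C1)–(C4) with

$$w_i:=-\hat Y_i/|\hat Y_i|,\qquad\epsilon_i:=\eta[\hat Y_i],\tag{18}$$

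where $w_i:=r$ if $\hat Y_i=0$.

**Theorem 3.** *If $T>T^\star$, then (13), (17) and (18) define a feedback controller with preview $T$ that achieves robust exponential tracking from every state.*

**Proof.** Assume that $\|d\|\le d_0$. By Proposition 1 and Lemma 5, the closed loop is well defined cycle by cycle, uses preview $T$ and respects (2). The velocity error satisfies

$$\dot{\tilde v}=F+(x-\hat x)u+d_1.$$

*Estimates over one cycle.* Let $\Delta_i$ be the integral of $F$ over cycle $i$. From (14) and $c_2^2\epsilon_i\le c_1|\hat Y_i|$,

$$|\hat Y_i+\Delta_i|^2\le|\hat Y_i|^2-2c_1\epsilon_i|\hat Y_i|+c_2^2\epsilon_i^2\le|\hat Y_i|^2-c_1\epsilon_i|\hat Y_i|.$$

Hence $|\hat Y_i+\Delta_i|\le|\hat Y_i|-7\gamma[\hat Y_i]$. The integral of $|F|$ over the cycle is at most $c_2\epsilon_i\le|\hat Y_i|$, and $|\hat Y_i-Y_i|\le C\|d\|$. Define

$$W_i:=C_0\|d\|+\int_{iL}^{(i+1)L}|x-\hat x|\,u\,dt.$$

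For a sufficiently large constant $C_0$, it follows that

$$\begin{aligned}&|\tilde v(t)-\tilde v(iL)|\le|Y_i|+W_i\qquad\forall t\in[iL,(i+1)L],\\&|Y_i+\tilde v((i+1)L)-\tilde v(iL)|\le|Y_i|-7\gamma[Y_i]+W_i.\end{aligned}\tag{19}$$

Averaging the first line over the cycle gives

$$|P_{i+1}-P_i+\gamma\operatorname{Sat}_b(P_i)|\le2|Y_i|+W_i.$$

In particular, $|P_{i+1}|\le|P_i|-\gamma[P_i]+2|Y_i|+W_i$. Since $\operatorname{Sat}_b$ is $1$-Lipschitz and its range has diameter $2b$, we also have

$$|\operatorname{Sat}_b(P_{i+1})-\operatorname{Sat}_b(P_i)|\le2[Y_i]+\gamma[P_i]+W_i.$$

Together with the second line of (19), this yields

$$|Y_{i+1}|\le|Y_i|-5\gamma[Y_i]+\gamma^2[P_i]+2W_i.\tag{20}$$

The quantity $U_i:=|Y_i|+2\gamma|P_i|$ lies between two positive constant multiples of $|e(iL)|$, and it satisfies

$$U_{i+1}\le U_i+4\gamma|Y_i|-5\gamma[Y_i]-\gamma^2[P_i]+3W_i.\tag{21}$$

Let $\vartheta_i:=\exp(-\lambda_0iL)|x(0)-x_d(0)|+\|d\|\le3$. Lemma 5 and the thrust bound of Proposition 1 give the first inequality below, and (21) then gives the second:

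$$W_i\le C\vartheta_i(1+[Y_i]),\qquad U_{i+1}\le C(U_i+\vartheta_i).\tag{22}$$

*Eventual contraction.* We claim that there are $d^\star\in(0,d_0]$ and an index $i_1$ such that, for $\|d\|\le d^\star$,

$$U_{i+1}\le(1-\gamma/4)U_i+C\vartheta_i\qquad\forall i\ge i_1.\tag{23}$$

Here $d^\star$ is a constant, and $i_1$ is a nondecreasing function of $|e(0)|$ that is constant if $b=\infty$. Note that $\vartheta_i\le2\exp(-\lambda_0iL)+d^\star$ for every initial state.

If $b=\infty$, then (21) and (22) give

$$U_{i+1}\le(1-\gamma/2)U_i+C\vartheta_i(1+U_i).$$

It suffices to choose $i_1$ and $d^\star$ so that $C\vartheta_i\le\gamma/4$ for $i\ge i_1$.

If $b<\infty$, then $W_i\le C\vartheta_i$. Choose constants $i_0$ and $d^\star$ so that $W_i\le\gamma^2b/6$ for $i\ge i_0$. For such $i$, (20) gives

$$|Y_{i+1}|\le|Y_i|-5\gamma[Y_i]+2\gamma^2b.$$

Thus $|Y_i|$ decreases by at least $3\gamma b$ per cycle until it enters $[0,b]$, where it remains. From then on, (21) gives

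$$U_{i+1}\le U_i-\min\{\gamma U_i/2,\gamma^2b\}+3W_i.$$

So $U_i$ decreases by at least $\gamma^2b/2$ per cycle until it enters $[0,2\gamma b]$, where it remains. In that interval, (23) holds. By (22), the durations of both stages are bounded by a nondecreasing function of $|e(0)|$. This proves the claim.

*Conclusion.* Choose $\lambda\in(0,\lambda_0)$ with $\exp(-\lambda L)>1-\gamma/4$. By (22), $U_i\le C^{i_1+1}(E_0+\|d\|)$ for $i\le i_1$. Iterating (23), we obtain

$$U_i\le k'\big(\exp(-\lambda iL)E_0+\|d\|\big)\qquad\forall i\ge0,$$

where $k'$ depends only on $i_1$ and the design parameters. Finally, (19) and (22) give $|e(t)|\le C(U_i+\vartheta_i)$ throughout cycle $i$. This proves (9). ∎

The proof of Theorem 1 is now complete. For example, $\bar\omega=10$ rad/s and $\omega_0=5$ rad/s give $T^\star=\pi/15\approx0.21$ s.

### 4.5 Preview of the position alone

During free fall, $x_d$ cannot be recovered from $p_d$. We say that a controller has *position preview $T$* if the requirement of Definition 1 holds for any two references whose positions $p_d$ agree on $[0,t+T]$.

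**Theorem 4.** *If $T>\pi/\bar\omega$, some feedback controller with position preview $T$ achieves robust exponential tracking from every state. If $T<\pi/\bar\omega$, no controller with position preview $T$ does.*

**Proof.** Let $T<\pi/\bar\omega$ and $s:=\min\{\pi/2,\pi-\bar\omega T\}$. Let $x$ be the unperturbed response to a reference with $u_d\equiv0$ and $e(0)=0$. Given $t_0\geq0$, consider instead the reference with the same initial position and velocity, with $x_d\equiv-x(t_0)$, and with $u_d$ equal to $0$ until $t_0+T$ and to $M$ afterwards. The two positions agree on $[0,t_0+T]$, so $x(t_0)$ is unchanged. Hence $\operatorname{dist}(x(t_0+T),x_d)\ge s$ for the new response, and Lemma 3 gives $|\tilde p|\ge\Phi(s)$ at some time after $t_0$. As $E_0\le2$, this contradicts (9) for large $t_0$.

Now let $T>\pi/\bar\omega$. Fix $T_1\in(\pi/\bar\omega,T)$ and use the construction of Section 4.2 with $T_1$ in place of $T$, with $\omega_1:=\max\{\omega_0,\pi/T_1\}$, $L:=4T_1$ and $\sigma_1:=\sigma$. Let $\Sigma$ be the support of the measure $u_d\,dt$. Since $x_d$ is continuous, $p_d|_{[0,t+T]}$ determines $\Sigma\cap[0,t+T_1]$ and the values of $x_d$ on this set. We add the requirement $t\in\Sigma$ to (E2) and replace (C2) as follows.

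Let $\Sigma'$ be the closed set obtained from $\Sigma\cup\{0\}$ by removing the cuts of all cycles. A cut begins $T_1$ after the start of its cycle, so $\Sigma'\cap[0,t+T_1]$ is known at time $t$. Set $x_b:=x_d$ on $\Sigma'\setminus\{0\}$.

Let $t_f:=\inf\Sigma$. If $t_f>T_1$, let $x_b(0):=R_m(0)r$. Otherwise, let $x_b(0)$ be a point nearest to $R_m(0)r$ in the closed geodesic ball of radius $\omega_0t_f$ about $x_d(t_f)$. That ball contains $x_d(0)$, so in both cases

$$|x(0)-\hat x(0)|\le|x(0)-x_d(0)|+2\|d\|.\tag{24}$$

Consider a component $(t',t'')$ of the complement of $\Sigma'$, where $t''$ may be infinite. Until time $t''-T_1$, let $x_b$ move at speed $\omega_1$ along a minimal geodesic towards the current $w_i$, resting there on arrival. From time $\max\{t',t''-T_1\}$, let it follow a minimal geodesic at the constant speed that reaches $x_d(t'')$ at time $t''$. This last speed is at most $\pi/T_1$ if $t''-t'\ge T_1$, and at most $\omega_0$ otherwise. Thus $x_b$ has speed at most $\omega_1$ and requires only position preview $T$.

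The proof of (14) carries over. Since $u_d=0$ almost everywhere outside $\Sigma$, we still have $u_bx_b=u_bx_d$ almost everywhere, and $-u_dw^\top x_d\ge\sigma u_d$ almost everywhere on each cut. In case (E2), $t_c\in\Sigma'$, so $x_b(t_c)=x_d(t_c)$. In case (E3), $x_b$ moves towards $w$ throughout $[T_1,2T_1]$ and therefore reaches it.

The bounds on the speed of $\hat x$ and on $u$ are unchanged, and $\hat x$ is continuous across cycles. The proof of Theorem 3 now applies, with (24) in place of $\hat x(0)=x_d(0)$. ∎

## 5 Conclusions

For a quadrotor with nonnegative thrust and bounded angular velocity, we have shown that a deterministic controller can track all feasible references exponentially and uniformly exactly when its preview satisfies $\bar\omega T>\arccos(-\omega_0/\bar\omega)$. With less preview, a reference can punish every attempt to correct a small drift. With more, the vehicle can orbit the previewed thrust direction and still return to it in time along a geodesic.

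The model takes the angular velocity as an input, allows the thrust to be switched off, and assumes that the preview is exact. We have not optimized the decay rate or the robustness margin, both of which are small in our construction. The threshold under torque limits, and the case $T=\pi/\bar\omega$ of Theorem 4, are not settled here.

## A Auxiliary results

**Proof of Lemma 5.** Between jumps, $R$ satisfies a Carathéodory equation on the compact set $\mathrm{SO}(3)$ that is Lipschitz in $R$. After a jump, $\operatorname{gap}(z_m,y)=0$. The gap is uniformly continuous, and so is $z_m$ on bounded time intervals. Hence jumps cannot accumulate, and the solution exists for all time.

Let $z:=R^\top\hat x$, so that $|z-r|=|\hat x-x|$ and $|z_m-z|\le\|d\|$. Put $G(z,y):=\Pi(z)\nabla_zV(z,y)$. From (8),

$$\dot z=S(z)(\omega+d_2)+R^\top\dot{\hat x}.$$

Replacing $R_m$ by $R$ in (17) changes $\omega$ by at most $C\|d\|$. Since $S(z)^2=-\Pi(z)$ and $R^\top\dot{\hat x}\perp z$, we obtain

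$$\dot z=-k_1G(z,y)+f,\qquad f\perp z,\qquad|f|\le C\|d\|.$$

During flows, (16) applies at $(z_m,y)$. As $G$ is Lipschitz in $z$,

$$|G(z,y)|\ge\sqrt{\lambda_1\underline\alpha}\,|z-r|-C\|d\|.$$

Young's inequality and (16) now give, for some $\lambda_0>0$,

$$\frac d{dt}V(z,y)\le-\frac{k_1}2|G(z,y)|^2+C\|d\|^2\le-2\lambda_0V(z,y)+C\|d\|^2.$$

At a jump, $V(z_m,y)$ decreases by at least $1/4$. Thus $V(z,y)$ decreases by at least $1/4-C\|d\|$, which is nonnegative if $d_0$ is small. It follows that

$$V(z(t),y(t))\le\exp(-2\lambda_0t)V(z(0),y(0))+C\|d\|^2.$$

The first line of (16) completes the proof. ∎
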